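\documentclass{tlp}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}

\newcommand{\impl}{\ {:\!-}\ }
\newcommand{\weakarr}{{:\sim}\ }
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\prob}{P}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[Optimal PASP with Small Interfaces]{Optimal Probabilistic Answer Set Programming with Small Interfaces: Conditionally Tight Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Optimal Probabilistic Answer Set Programming evaluates queries over the optimal answer sets of random programs with weak constraints.
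Its inference problem is complete for the same class as inference without weak constraints.
We determine what weak constraints cost on structured programs, where inference is otherwise tractable.
We consider ground, aggregate-free, head-cycle-free programs whose weak constraints have distinct tuples, given as a path or a subcubic tree of bounded-size blocks with at most $k$ atoms shared across each edge.
Let $W$ be the size of the cost range, $F_k$ the $k$th ordered Bell number, and $\omega$ the exponent of matrix multiplication.
Up to polynomial factors, we solve inference and most probable explanation on paths in time $W^{4F_k-2}$, and inference on trees in time $W^{\omega(2F_k-1)+\varepsilon}$ for every $\varepsilon>0$.
For every $k\geq1$ and every sufficiently large constant block size, the first exponent is optimal under the Strong Exponential Time Hypothesis (SETH) and the second under the Clique Hypothesis.
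For unit weights on one level and pathwidth $t$, SETH implies that the best degree of a polynomial running time is $t!/(\ln2)^t$, up to factors polynomial in $t$.
\end{abstract}

\begin{keywords}
Probabilistic Answer Set Programming, Weak Constraints, Fine-Grained Complexity, Treewidth
\end{keywords}

\section{Introduction}
\label{sec:intro}

In Probabilistic Answer Set Programming (PASP), some facts of a logic program are drawn at random, and each outcome, called a world, may have several answer sets.
The credal semantics~\citep{cm17} gives a query an upper and a lower probability, by testing it against some or all answer sets of each world.
Weak constraints~\citep{blr00} rank answer sets by cost.
\cite{amrr25,amrr26} combined the two features into \textit{optimal} PASP, where only answer sets of least cost are tested.
For ground head-cycle-free programs, they proved that inference is $\mathsf{PP}^{\mathsf{NP}}$-complete and that cautious most probable explanation (MPE) is $\mathsf{\Sigma_2^P}$-complete.
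Both classes are the same as without weak constraints.
They also gave an inference procedure based on knowledge compilation.

Compilation-based solvers rely on structure: they work best when a program can be cut into parts that share few atoms~\citep{ehk24}.
On such programs, optimizing one world is tractable, and so is inference without weak constraints.
It is thus natural to ask whether the results of Azzolini et al.\ can be strengthened to say that weak constraints come for free here too, and, if not, how fast a solver can be.

We answer with matching upper and lower bounds.
Take a ground, aggregate-free, head-cycle-free program whose weak constraints have distinct tuples.
Suppose it is given as a path or subcubic tree of blocks of constant size, with at most $k$ atoms shared across each edge.
Let $W$ be the size of its cost range (for one level, one plus the total weight), and let $F_k=1,3,13,75,\ldots$ be the number of ordered partitions of a $k$-set.
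For every $k\geq1$, once the constant block size is large enough, the best exponent of $W$ in the running time is
\begin{itemize}
\item $4F_k-2$ for inference and MPE on paths, under the Strong Exponential Time Hypothesis (SETH);
\item $\omega(2F_k-1)$ for inference on trees, under the Clique Hypothesis, where $\omega$ is the exponent of matrix multiplication.
\end{itemize}
So three shared atoms on a path already give the exponent $50$.
The algorithms are unconditional.
The lower bound for paths also holds for programs of pathwidth $k+2$ with unit weights.
Hence, under SETH, weak constraints make the degree of the polynomial running time grow factorially with the width, whereas without them the degree is constant.

The proofs have two main ingredients.
First, the ways in which two parts of a program take turns in deriving their shared atoms carry exactly $4F_k-1$ independent costs.
Second, two tables indexed by $d$-dimensional cost vectors can be combined along any fixed piecewise linear rule in about $W^{\omega d/2}$ steps, instead of the obvious $W^{2d}$.

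Section~\ref{sec:background} fixes notation, and Section~\ref{sec:schedules} describes how the parts of a program interact.
Section~\ref{sec:complexity} proves the lower bounds and then the upper bounds.
Section~\ref{sec:other} treats pathwidth and other program classes.
Earlier work is discussed in Section~\ref{sec:related}, and open questions in Section~\ref{sec:conclusion}.

\section{Background}
\label{sec:background}

We review optimal PASP, the facts we need on bilinear algorithms, and our complexity assumptions.

\subsection{Optimal Probabilistic Answer Set Programming}

All programs are finite, ground, and aggregate-free.
A \textit{rule} has a disjunction of atoms as its head and a conjunction of literals as its body.
A rule with an empty head is a \textit{constraint}.
The \textit{reduct} $\Pi^M$ deletes the rules of $\Pi$ that contain $\naf a$ for some $a\in M$, and deletes the negative literals from the other rules.
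The set $M$ is an \textit{answer set} if it is a minimal model of $\Pi^M$.
A program is \textit{coherent} if it has an answer set.
It is \textit{normal} if no head has two atoms, and \textit{head-cycle-free} (HCF) if no two atoms of a head depend positively on each other.
We call a normal program \textit{tight} if it has no positive dependency cycle.
An HCF program can be made normal by shifting head atoms into the body, which preserves the answer sets~\citep{bd94} and replaces each rule by rules on the same atoms.

A \textit{weak constraint} $\weakarr l_1,\ldots,l_r\ [w@l]$ charges the integer weight $w\geq0$ at level $l$ to the answer sets that satisfy its body.
We assume that different weak constraints carry different tuples, so that their charges add up, and we omit the tuples.
An answer set is \textit{optimal} if its costs are lexicographically least, starting from the highest level.
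If $W_l$ is the total weight at level $l$, the size of the \textit{cost range} is
\[
W=\prod_l(1+W_l).
\]
Multiplying the weights at level $l$ by $\prod_{l'<l}(1+W_{l'})$ merges the levels into one, with the same $W$ and the same optimal answer sets.
We therefore use a single level.
We write $\opt(\Pi)$ for the least cost of an answer set of $\Pi$, or $\infty$ if there is none.

An \textit{optimal PASP} is an HCF program with weak constraints and independent \textit{probabilistic facts} $p::x$, where $p$ is rational and $x$ occurs in no head.
A \textit{selection} $\sigma$ is a set of such atoms.
Its \textit{world} adds them to the program as facts, and has the product probability $\prob(\sigma)$.
Every world must be coherent.
For a literal $q$, a selection is \textit{brave} if $q$ holds in some optimal answer set of its world, and \textit{cautious} if $q$ holds in all of them.

\begin{definition}[Inference and MPE]
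The input is an optimal PASP, a literal $q$ whose atom occurs in it, and a rational $\gamma$.
Brave (cautious) \textit{inference} asks whether the brave (cautious) selections have total probability greater than $\gamma$.
Brave (cautious) \textit{MPE} asks whether one of them has probability at least $\gamma$.
\end{definition}

All results below hold for both the brave and the cautious version.

\subsection{Bilinear Algorithms}
\label{subsec:bilinear}

A relation $R\subseteq X\times Y\times Z$ on finite sets defines a bilinear map, which sends tables $f$ on $X$ and $g$ on $Y$ to
\begin{equation}
\label{eq:bilinear}
h(\vc)=\sum_{\va,\vb\,:\,(\va,\vb,\vc)\in R}f(\va)\,g(\vb).
\end{equation}
The \textit{rank} of $R$ is the rank of its indicator tensor over $\mathbb{Q}$.
We use the following standard facts~\citep{bcs97}.
Rank does not increase when $X,Y,Z$ are restricted to subsets, and it is submultiplicative under products of relations.
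Cyclic convolution of length $r$ has rank at most $2r$.
Multiplication of $r\times r$ matrices has rank $O(r^{\omega+\eta})$ for every $\eta>0$, and $\omega\geq2$.

Finally, take a product of $\ell$ relations on sets of constant size $s$, each of rank at most a constant $\varrho\geq s$.
Applying their rank decompositions recursively evaluates~\eqref{eq:bilinear} with $O(\ell\varrho^\ell)$ operations, and the numbers grow by $O(\ell)$ bits.
Allowing constantly many factors of arbitrary rank changes only the constants.

\subsection{Complexity Assumptions}

SETH~\citep{ip01} states that for every $\varepsilon>0$ there is an $r$ such that $r$-SAT on $N$ variables has no $O((2-\varepsilon)^N)$-time algorithm.
We use it only through the following result.

\begin{theorem}[\cite{abhs22}]
\label{th:abhs}
Under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum with $m$ numbers and target $T$ cannot be solved in time $O(T^{1-\varepsilon}2^{\delta m})$.
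\end{theorem}

The \textit{Clique Hypothesis}~\citep{abv18} states that there is no $\delta>0$ such that, for all sufficiently large $K$, a $K$-clique in an $N$-vertex graph can be detected in time $O(N^{(\omega/3-\delta)K})$.

\section{Decompositions and Schedules}
\label{sec:schedules}

\begin{definition}[Decomposition]
A \textit{$(k,b)$-decomposition} of an optimal PASP is a tree of maximum degree at most three, together with a partition of the rules, weak constraints, and probabilistic facts into possibly empty \textit{blocks}, one per node.
Each block mentions at most $b$ atoms.
For each edge, the set of atoms occurring on both of its sides, called its \textit{interface}, has size at most $k$.
\end{definition}

The two sides of an edge must agree on the truth values of the interface.
They must also derive its true atoms without circularity.
The next definition records in which turn each atom is derived.

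\begin{definition}[Schedule]
A \textit{schedule} on a set $S$ of atoms is a map $\pi:S\to\N$ whose positive values, if there are any, form an interval beginning at $1$ or at $2$.
Let $T(\pi)=\{a:\pi(a)>0\}$ and $P_j(\pi)=\{a:1\leq\pi(a)\leq j\}$.
The \textit{lower tester} $L_\pi$ and the \textit{upper tester} $U_\pi$ both contain the constraints $\impl\naf a$ for $a\in T(\pi)$ and $\impl a$ for $a\in S\setminus T(\pi)$.
In addition, for $a\in T(\pi)$, the rule
\[
a\impl P_{\pi(a)-1}(\pi)
\]
belongs to $L_\pi$ if $\pi(a)$ is odd, and to $U_\pi$ if $\pi(a)$ is even.
\end{definition}

A nonzero schedule is given by a nonempty subset of $S$, an ordered partition of it, and one of two starting values.
Since $F_0=1$ and $F_k=\sum_{j<k}\binom kjF_j$, the number of schedules on $k\geq1$ atoms is
\[
1+2\sum_{j=1}^k\binom kjF_j=4F_k-1.
\]
From now on, $d=4F_k-2$.
Note that $d$ is even.

\begin{example}
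There are $11$ schedules on $\{a,a'\}$.
Let $\pi(a)=2$ and $\pi(a')=3$.
Apart from the constraints, $L_\pi$ consists of $a'\impl a$ and $U_\pi$ of the fact $a$.
Let $\rho(a)=\rho(a')=1$, so that $L_\rho$ has both atoms as facts and $U_\rho$ derives nothing.
Then $L_\rho\cup U_\pi$ is coherent, while $L_\pi\cup U_\rho$ is not.
\end{example}

The first lemma shows that $d+1$ numbers summarize one side of an edge.

\begin{lemma}[Composition]
\label{lem:composition}
Let $\Pi_1,\Pi_2$ be normal programs with weak constraints whose common atoms lie in $S$.
Then, with $\pi$ ranging over the schedules on $S$,
\[
\opt(\Pi_1\cup\Pi_2)=\min_\pi\big(\opt(\Pi_1\cup U_\pi)+\opt(L_\pi\cup\Pi_2)\big).
\]
\end{lemma}

\begin{proof}
For a set $M$ of atoms, let $M_i$ be its restriction to $S$ and the atoms of $\Pi_i$.
We show that $M$ is an answer set of $\Pi_1\cup\Pi_2$ iff, for some $\pi$, $M_1$ is an answer set of $\Pi_1\cup U_\pi$ and $M_2$ is one of $L_\pi\cup\Pi_2$.
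This suffices, because costs add and any answer sets of these two programs agree on $S$.

(Only if)
Let $\cl_i(X)$ be the closure of $X$ under the rules of $\Pi_i^M$ that have a head.
Put $X_0=\emptyset$.
Put $X_j=S\cap\cl_1(X_{j-1})$ for odd $j$, and $X_j=S\cap\cl_2(X_{j-1})$ for even $j>0$.
These sets increase and lie in $M$.

Suppose that $X_{j+1}=X_j$ with $j\geq1$.
Then $S\cap\cl_i(X_j)=X_j$ for both $i$.
So $\cl_1(X_j)\cup\cl_2(X_j)$ is closed under both reducts, and therefore equals $M$.
It follows that $X_j=M\cap S$ and $\cl_i(M\cap S)=M_i$.
Thus $X_1,X_2,\ldots$ grow strictly until they reach $M\cap S$, and there is a schedule $\pi$ with $P_j(\pi)=X_j$ for all $j$.

The set $M_1$ is a model of $\Pi_1\cup U_\pi$.
The reduct of this program derives each $X_j$ in turn, using $\Pi_1$ for odd $j$ and $U_\pi$ for even $j$.
It then derives $\cl_1(M\cap S)=M_1$.
So $M_1$ is an answer set, and the argument for $M_2$ is symmetric.

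(If)
The set $M$ is a model of $\Pi_1\cup\Pi_2$, and $M\cap S=T(\pi)$.
Let $Y\subseteq M$ be the least model of the reduct.
Suppose that some $P_j(\pi)$ is not contained in $Y$, and take the least such $j$.
Let $j$ be odd.
A rule of $U_\pi$ with head $a$ has its head in $Y$ if $\pi(a)<j$, and has $P_j(\pi)$ in its body otherwise.
So $Y_1\subsetneq M_1$ is a model of the reduct of $\Pi_1\cup U_\pi$, a contradiction.
If $j$ is even, the same argument applies to $L_\pi$ and $Y_2$.
Hence $T(\pi)\subseteq Y$.
Now $Y_1$ and $Y_2$ are models of the respective reducts, so $Y=M$.
\end{proof}

The second lemma will let a program control these $d+1$ numbers independently.

\begin{lemma}[Triangularity]
\label{lem:triangular}
The schedules on $k$ atoms can be numbered $0,\ldots,d$ so that every $L_i\cup U_i$ is coherent, and $L_i\cup U_{i'}$ is coherent only if $i\leq i'$.
\end{lemma}

\begin{proof}
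The set $T(\pi)$ is an answer set of $L_\pi\cup U_\pi$.
Suppose that $L_\pi\cup U_\rho$ is coherent and $\pi\neq\rho$.
Its answer set is $T=T(\pi)=T(\rho)$.
Let $j$ be least with $P_j(\pi)\neq P_j(\rho)$.

Let $j$ be odd, and put $X=P_j(\pi)$.
We claim that $P_j(\rho)\subsetneq X$.
Otherwise $P_j(\rho)\not\subseteq X$, and in particular $X\subsetneq T$.
A rule of $U_\rho$ whose head has value below $j$ has its head in $P_{j-1}(\rho)\subseteq X$.
If its head has a larger value, its body contains $P_j(\rho)$.
A rule of $L_\pi$ whose head is outside $X$ has a head of value at least $j+2$.
Then $\pi$ also takes the value $j+1$, so the body contains an atom outside $X$.
Thus $X$ is closed under all the rules, which contradicts the minimality of $T$.

For even $j$, exchanging the two testers gives $P_j(\pi)\subsetneq P_j(\rho)$.
In both cases the sequence $(-|P_1|,|P_2|,-|P_3|,\ldots)$ is lexicographically smaller for $\pi$ than for $\rho$.
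Number the schedules in the order of these sequences, breaking ties arbitrarily.
\end{proof}

\section{Computational Complexity Study}
\label{sec:complexity}

In this section $k\geq1$ and $b$ are constants, and a $(k,b)$-decomposition is part of the input.
Let $n$ be the length of the input, with numbers in binary.
The \textit{exponent} of a task is the infimum of the $\alpha$ such that it can be solved in time $O(W^\alpha n^c)$ for some $c$.
The lower bounds allow $c$ to depend on $k$ and $b$.
In the algorithms, $c$ is an absolute constant.
Table~\ref{tab:results} collects the results, including those of Section~\ref{subsec:classes}.

\begin{table}[t]
\centering
\caption{For $b\geq3k+2d$, inference and MPE on paths have exponent $d$ under SETH, and inference on trees has exponent $\omega d/2$ under the Clique Hypothesis.}
\label{tab:results}
\begin{tabular}{llrrrr}
\toprule
Programs & $d$ & $k=1$ & $k=2$ & $k=3$ & $k=4$\\
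\midrule
Tight (Theorem~\ref{th:classes}) & $3^k-1$ & 2 & 8 & 26 & 80\\
Normal or HCF (Theorem~\ref{th:main}) & $4F_k-2$ & 2 & 10 & 50 & 298\\
Disjunctive (Theorem~\ref{th:classes}) & $\sum_{j=1}^k\binom kj2^{2^j-1}$ & 2 & 12 & 158 & 33336\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Lower Bounds}
\label{subsec:lower}

Both reductions pass through a vector version of Subset Sum.
A list $v_1,\ldots,v_m\in\N^D$ with $m\geq1$ is a
\begin{itemize}
\item \textit{path list} if $D=d$;
\item \textit{tree list} if $D=3d/2$, the coordinates are divided into three groups of size $d/2$, and each $v_j$ vanishes on at least one group.
\end{itemize}
For a selection $\sigma\subseteq\{x_1,\ldots,x_m\}$, put $v(\sigma)=\sum_{x_j\in\sigma}v_j$.
Vectors are compared coordinatewise, and $\mathbf1$ is the all-ones vector.

\begin{lemma}[Threshold programs]
\label{lem:threshold}
Consider a path or tree list and a vector $t\in\Z^D$, with all entries of absolute value at most $B\geq1$.
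In polynomial time one can build a normal optimal PASP with probabilistic facts $x_1,\ldots,x_m$ of any given probabilities, an atom $q$, and $W=O(mB)$, such that
\[
\sigma\text{ is brave}\iff v(\sigma)\geq t,
\qquad
\sigma\text{ is cautious}\iff v(\sigma)\geq t+\mathbf1.
\]
The program comes with a $(k,3k+2d)$-decomposition, which is a path for a path list.
\end{lemma}

\begin{proof}
The decomposition consists of a root with $z$ chains attached to it.
Each chain \textit{owns} $d$ coordinates.
For a path list, $z=1$ and the chain owns all coordinates.
For a tree list, $z=3$ and chain $h$ owns the coordinates outside group $h$.
Define $\lambda_h:\{0,\ldots,D\}\to\{0,\ldots,d\}$ by mapping the coordinates owned by chain $h$ bijectively onto $\{1,\ldots,d\}$, and everything else, including $0$, to $0$.

The lowest block of each chain is a \textit{start block}.
Each $v_j$ has its own block, on a chain that owns all its nonzero coordinates.
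Each edge has $k$ fresh atoms as its interface.

A non-root block $u$ chooses exactly one \textit{label} $i\in\{0,\ldots,d\}$, through the rules with head $s_u(i)$ and body $\{\naf s_u(i'):i'\neq i\}$.
For each $i$, it contains $L_i$ on the interface above it and $U_i$ on the interface below it, if there is one.
The atom $s_u(i)$ is added to the bodies of these rules.
In the same way, the root chooses exactly one \textit{option} $o\in\{0,\ldots,D\}$, using atoms $s(o)$.
It contains $U_{\lambda_h(o)}$ on the top interface of chain $h$, with $s(o)$ added to the bodies.

Put $q=s(0)$, $H=B+1$, and $t(0)=v_j(0)=0$.
The weak constraints are
\[
\begin{array}{ll}
\weakarr s_u(i)\ \ [H(d-i)] & \text{for each start block $u$ and label $i$,}\\[2pt]
\weakarr x_j,\,s_u(\lambda_h(o))\ \ [v_j(o)] & \text{for the block $u$ of $v_j$ on chain $h$, and $o$ owned by $h$,}\\[2pt]
\weakarr s(o)\ \ [B-t(o)+H\sum_h\lambda_h(o)] & \text{for each option $o$.}
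\end{array}
\]
The weights are nonnegative, and their sum is $O(mB)$.
A block mentions at most $\max(2k+d+2,\ 3k+3d/2+1)\leq3k+2d$ atoms.

Fix a world.
By the splitting theorem~\citep{lt94}, we may first fix the labels and the option.
What remains is one program $L_i\cup U_{i'}$ per edge, and these programs have disjoint atoms.
By Lemma~\ref{lem:triangular}, in an answer set the labels on chain $h$ do not decrease towards the root, and they are at most $\lambda_h(o)$.
Call a choice \textit{uniform} if, for every $h$, they all equal $\lambda_h(o)$.
The same lemma shows that each uniform choice gives an answer set.
In particular, the world is coherent.

The uniform choice with option $o$ costs
\[
zHd+B+v(\sigma)(o)-t(o).
\]
In any other answer set, the start label of some chain $h$ is smaller than $\lambda_h(o)$.
The terms containing $H$ then contribute at least $zHd+H$, which exceeds the cost $zHd+B$ of the uniform choice with option $0$.
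So only uniform choices can be optimal.
Option $0$ is optimal iff $v(\sigma)\geq t$, and it is the only optimal option iff $v(\sigma)\geq t+\mathbf1$.
\end{proof}

\begin{lemma}[Testing equality]
\label{lem:equality}
Consider a path or tree list and $t\in\N^D$, with all entries smaller than $B$.
Whether $v(\sigma)=t$ for some $\sigma$ can be decided in polynomial time with $O(m)$ calls to inference, or with one call to MPE, on programs given by Lemma~\ref{lem:threshold} for this list and this $B$.
\end{lemma}

\begin{proof}
We describe the brave case.
For the cautious case, subtract $\mathbf1$ from each threshold vector.

(Inference)
Give every fact probability $1/2$.
Binary search on $\gamma$ finds the number $G(t')$ of selections with $v(\sigma)\geq t'$.
By inclusion--exclusion, the number of selections with $v(\sigma)=t$ is
\[
\sum_{e\in\{0,1\}^D}(-1)^{\|e\|_1}G(t+e).
\]

(MPE)
Put $u_j=\|v_j\|_1$ and $\delta=\frac12(1+\sum_ju_j)^{-2}$.
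Give $x_j$ the probability $p_j=1/(2+\delta u_j)$, and let $Z=\prod_j(1-p_j)$.
Then $\prob(\sigma)=Z/\prod_{x_j\in\sigma}(1+\delta u_j)$.
For $u=\|v(\sigma)\|_1$ we have
\[
1+\delta u\ \leq\prod_{x_j\in\sigma}(1+\delta u_j)\ \leq\ \exp(\delta u)\ \leq\ 1+\delta u+\delta^2u^2\ \leq\ 1+\delta(u+\tfrac12).
\]
So, with $\gamma=Z/(1+\delta(\|t\|_1+\frac12))$, we have $\prob(\sigma)\geq\gamma$ iff $\|v(\sigma)\|_1\leq\|t\|_1$.
This inequality and $v(\sigma)\geq t$ hold together iff $v(\sigma)=t$.
\end{proof}

\begin{theorem}[Hardness on paths]
\label{th:hard_path}
Assume SETH, and let $b\geq3k+2d$.
Inference and MPE have exponent at least $d$ on normal programs whose $(k,b)$-decomposition is a path.
\end{theorem}

\begin{proof}
Take a Subset Sum instance with $m$ numbers, each at most the target $T$.
Write the numbers with $d$ digits in base $\beta=\lceil(T+1)^{1/d}\rceil$.
The digit vectors form a path list.
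Let $T_1,\ldots,T_d$ be the digits of $T$, least significant first.
A subset sums to $T$ iff its digit vectors sum to some $t\in\N^d$ of the form
\[
t(i)=T_i+\beta e_i-e_{i-1},
\]
with carries $e_i\in\{0,\ldots,m\}$ and $e_0=e_d=0$.
There are at most $(m+1)^{d-1}$ such vectors, and their entries are $O(m\beta)$.
Apply Lemma~\ref{lem:equality} to each of them.
The programs have $W=O(m^2T^{1/d})$.
An algorithm running in time $O(W^{d-\varepsilon}n^c)$ would thus solve Subset Sum in time $T^{1-\varepsilon/d}(m+\log T)^{O(1)}$, contradicting Theorem~\ref{th:abhs}.
\end{proof}

\begin{theorem}[Hardness on trees]
\label{th:hard_tree}
Assume the Clique Hypothesis, and let $b\geq3k+2d$.
Inference and MPE have exponent at least $\omega d/2$ on normal programs with a $(k,b)$-decomposition.
\end{theorem}

\begin{proof}
Let $D=3d/2$ and $K=rD$.
The integer constants $r$ and $e$ will be chosen at the end.
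We reduce from $K$-clique in a graph with $N$ vertices.

\textit{Codes.}
Let $g=\lceil N^{1/e}\rceil$, and identify the vertices with distinct points $y\in\{0,\ldots,g-1\}^e$.
Following~\cite{behrend46}, put
\[
\varphi(y)=\sum_{i=1}^ey_i(Kg)^{i-1}+\|y\|_2^2\,(Kg)^e.
\]
The largest code is $\Phi=O(N^{1+2/e})$.
Suppose that $\sum_{j=1}^{K-1}\varphi(y^j)=(K-1)\varphi(y)$.
There are no carries out of the lower $e$ digits, so $\sum_jy^j=(K-1)y$ and $\sum_j\|y^j\|_2^2=(K-1)\|y\|_2^2$.
Hence $\sum_j\|y^j-y\|_2^2=0$, and every $y^j$ equals $y$.

\textit{The list.}
Assign $r$ of the $K$ positions of the clique to each of the $D$ coordinates.
A \textit{slot} is a set of one or two positions, and it \textit{touches} their coordinates.
Let $\mu$ be the number of slots.
The entry in each coordinate is a mixed-radix number with
\begin{itemize}
\item a \textit{value} digit of radix $\mu K\Phi+1$ for each of its $r$ positions;
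\item a \textit{mark} digit of radix $\mu+1$ for each slot that touches it;
\item an unbounded leading \textit{count} digit.
\end{itemize}
For each slot $\{p\}$ and vertex $y$, create a vector with $(K-1)(\Phi-\varphi(y))$ in the value digit of $p$.
For each slot $\{p,p'\}$ with $p<p'$ and each ordered pair $(y,y')$ of adjacent vertices, create a vector with $\varphi(y)$ and $\varphi(y')$ in the value digits of $p$ and $p'$.
In each coordinate touched by its slot, a vector also has $1$ in the count digit and in the mark digit of that slot.
All other digits are $0$.
Each vector has at most two nonzero coordinates, so this is a tree list for any division into three equal groups.

In the target $t$, every value digit is $(K-1)\Phi$ and every mark digit is $1$.
The count digit of a coordinate is the number of slots that touch it.

A clique gives a sublist with sum $t$, consisting of one vector per slot.
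Conversely, let a sublist have sum $t$.
By the count digits, at most $\mu$ of its vectors are nonzero in any given coordinate, so there are no carries.
By the mark digits, it has exactly one vector per slot.
Let $y_p$ be the vertex chosen for the slot $\{p\}$.
The value digit of $p$ says that the codes of the $K-1$ vertices placed at $p$ by the two-element slots sum to $(K-1)\varphi(y_p)$.
So these vertices all equal $y_p$, and the $y_p$ are pairwise adjacent.

\textit{Running time.}
There are $O(N^2)$ vectors, with entries $O(\Phi^r)$.
Lemma~\ref{lem:equality} therefore makes $O(N^2)$ calls, with $n=O(N^3)$ and $W=O(N^{2+r(1+2/e)})$.
Suppose that a call takes time $O(W^{\omega d/2-\varepsilon}n^c)$, where $0<\varepsilon<1$.
Choose $e$ so that $(1+2/e)(\omega d/2-\varepsilon)\leq\omega d/2-\varepsilon/2$.
The total time is $O(N^\alpha)$ with
\[
\alpha=r\Big(\frac{\omega d}2-\frac\varepsilon2\Big)+c'=K\Big(\frac\omega3-\frac\varepsilon{2D}\Big)+c',
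\]
where $c'$ does not depend on $r$.
Clique sizes not divisible by $D$ are handled by adding fewer than $D$ universal vertices.
Letting $r$ grow contradicts the Clique Hypothesis.
\end{proof}

\subsection{Upper Bounds}
\label{subsec:upper}

We first set up a dynamic program common to both algorithms.
Shift the program to make it normal.
As in the treatment of cautious MPE by~\cite{amrr26}, we use the query to break ties.
Double all weights.
To a block that mentions the atom of $q$, add a weak constraint of weight $1$ whose body is the complement of $q$ in the brave case, and $q$ in the cautious case.
In the first case, a selection is brave iff the new optimum of its world is even.
In the second, it is cautious iff the new optimum is odd.
All costs are smaller than $2W$.

Root the decomposition at a leaf, and give the root an empty interface above it.
Fix a selection, and place each selected fact in its block.
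For a node $u$, let $B_u$ be its block, and let $\Pi_u$ be the union of the blocks in its subtree.
For each schedule $\pi$ on the interface above $u$, put
\[
c_u(\pi)=\opt(\Pi_u\cup U_\pi).
\]
At the root, this is the optimum of the world.
If $u$ has children $u_1,u_2$, apply Lemma~\ref{lem:composition} to the interface above $u_1$ and then to the one above $u_2$.
This gives
\begin{equation}
\label{eq:recurrence}
c_u(\pi)=\min_{\pi_1,\pi_2}\Big(c_{u_1}(\pi_1)+c_{u_2}(\pi_2)+\opt(L_{\pi_1}\cup L_{\pi_2}\cup B_u\cup U_\pi)\Big).
\end{equation}
For a missing child, its term and its tester are omitted.
The last term involves at most $b+3k$ atoms and is computed by enumeration.
It depends only on the facts selected in $B_u$, for which there are at most $2^b$ possibilities.

The \textit{state} of $u$ is the vector $c_u$, up to adding the same even integer to all entries.
By~\eqref{eq:recurrence}, it is determined by the states of the children and the facts selected in $B_u$.
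The state of the root is the parity we need.

The \textit{type} of a state says which entries are infinite, even, or odd.
Some entry is finite, by coherence and Lemma~\ref{lem:composition}.
Let $\pi^*$ be the first schedule with a finite entry.
Given its type, a state is described by the numbers
\begin{equation}
\label{eq:state}
W+\lfloor c_u(\pi)/2\rfloor-\lfloor c_u(\pi^*)/2\rfloor
\end{equation}
for the other finite entries.
There are at most $d$ of these.
Padded with zeros, they form a vector in $\{0,\ldots,2W-1\}^d$.
Since the number of types is constant, there are $O(W^d)$ states.

\begin{theorem}[Algorithm for paths]
\label{th:alg_path}
If the $(k,b)$-decomposition is a path, inference and MPE can be solved in time $W^dn^{O(1)}$.
\end{theorem}

\begin{proof}
For inference, store at each node the probability of each state, over the selections of the facts in its subtree.
These probabilities are integers of $O(n)$ bits over a common denominator.
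Each node has at most one child.
For each state of the child and each selection in the block, compute the new state by~\eqref{eq:recurrence}, and add the product of the two probabilities to its entry.
For MPE, take the maximum instead of the sum.
\end{proof}

At a node with two children, the same method inspects $O(W^{2d})$ pairs of states.
The next two lemmas reduce this cost for inference.

\begin{lemma}[Rank of a subspace]
\label{lem:rank}
For every $d$ and $\eta>0$ there is a constant $C_0$ such that, for every prime $r$, every affine subspace $E$ of $\mathbb F_r^d\times\mathbb F_r^d\times\mathbb F_r^d$ has rank at most $C_0r^{(\omega+\eta)d/2}$.
\end{lemma}

\begin{proof}
Permuting each of the three factors preserves rank, so after a translation $E$ is a linear subspace.
Let $X_i$ be the space of linear functions on $E$ spanned by the coordinates of the $i$th factor.
Then $\dim X_i\leq d$, and $X_1+X_2+X_3$ is the dual of $E$.
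We use the classical normal form for three subspaces, which is obtained as follows.

Choose a basis $x_{123}$ of $X_1\cap X_2\cap X_3$.
Extend it by lists $x_{ij}$ to bases of the spaces $X_i\cap X_j$.
Extend $x_{123},x_{13},x_{23}$ by a list $w$ to a basis of $X_3\cap(X_1+X_2)$.
Write $w=y+z$ entrywise, with $y$ in $X_1$ and $z$ in $X_2$.
Suppose that a linear combination of $y$ lies in $(X_1\cap X_2)+(X_1\cap X_3)$.
The same combination of $w$ then lies in
\[
X_3\cap\big(X_2+(X_1\cap X_3)\big)=(X_2\cap X_3)+(X_1\cap X_3),
\]
so it is trivial.
Hence $x_{123},x_{12},x_{13},y$ extends by a list $x_1$ to a basis of $X_1$.
Likewise, $x_{123},x_{12},x_{23},z$ extends by $x_2$ to a basis of $X_2$.
These two bases extend a common basis of $X_1\cap X_2$, so their union is a basis of $X_1+X_2$.
Finally, extend $x_{123},x_{13},x_{23},w$ by $x_3$ to a basis of $X_3$.
Adding $x_3$ to the basis of $X_1+X_2$ gives a basis of the dual of $E$.

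Thus, after an invertible linear change in each factor, $E$ consists of the triples
\begin{align*}
\va&=(x_1,\ x_{12},\ x_{13},\ x_{123},\ y,\ 0),\\
\vb&=(x_2,\ x_{12},\ x_{23},\ x_{123},\ z,\ 0),\\
\vc&=(x_3,\ x_{13},\ x_{23},\ x_{123},\ y+z,\ 0),
\end{align*}
where all parameters range freely.
This is a product of relations.
The coordinates $x_1,x_2,x_3$ and the zeros give a factor of rank one.
Let $g$ be the total length of $x_{123}$ and $y$.
The coordinates $x_{123}$ give a diagonal relation, and $y,z,y+z$ give cyclic convolutions.
Together these have rank at most $(2r)^g$.

The remaining factor is a matrix multiplication.
Let $\alpha\leq\alpha'\leq\alpha''$ be the lengths of $x_{12},x_{13},x_{23}$ in increasing order.
Any two of these lists occur together in one of $\va,\vb,\vc$.
So $\alpha'+\alpha''\leq d-g$, and $\alpha\leq d/2$.
Cutting the matrices into square blocks of side $r^\alpha$ bounds the rank of this factor by $O(r^{\alpha'+\alpha''+(\omega+\eta-2)\alpha})$.
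The total exponent of $r$ is at most $d+(\omega+\eta-2)d/2=(\omega+\eta)d/2$.
\end{proof}

\begin{lemma}[Piecewise linear joins]
\label{lem:join}
Fix positive integers $d,m,C$ and $\varepsilon>0$.
Let membership in $R\subseteq(\Z^d)^3$ be a given function of the signs (negative, zero, or positive) of $m$ integer affine forms.
Suppose that their coefficients are at most $C$, and their constant terms at most $CW$, in absolute value.
For integer tables on $\{0,\ldots,2W-1\}^d$, the map~\eqref{eq:bilinear} can be evaluated with $O(W^{\omega d/2+\varepsilon})$ operations, during which the numbers grow by $O(1+\log W)$ bits.
\end{lemma}

\begin{proof}
Let $\beta$ be a large constant base, and let $\ell$ be least with $\beta^\ell>(C+2)W$.
Write all coordinates with $\ell$ digits, extending the input tables by zeros.
Write the constant terms with $\ell$ signed digits.
The value of a form is then $\sum_{i<\ell}\beta^is_i$, where $s_i$ is its linear part applied to the $i$th digits of $\va,\vb,\vc$, plus the $i$th digit of its constant term.
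We have $|s_i|\leq A(\beta-1)$ for $A=3dC+1$.

Let $[x]$ be the point of the interval $[-A,A]$ nearest to $x$.
Put $e_\ell=0$ and $e_i=[\beta e_{i+1}+s_i]$.
If $x\geq A$ then $\beta x+s_i\geq A$, and symmetrically for $x\leq-A$.
So the values $A$ and $-A$ persist once reached, and by induction $e_i=[\sum_{j\geq i}\beta^{j-i}s_j]$.
In particular, $e_0$ has the sign of the form.

The \textit{trace} of a triple is the collection of the sequences $(e_i)$ of all $m$ forms.
There are at most $(2A+1)^{m\ell}$ candidate traces, and we discard those in which a value $\pm A$ does not persist.
The trace determines membership in $R$.
It therefore suffices to evaluate~\eqref{eq:bilinear} on the set of triples with one given trace, and to sum over the accepted traces.

This set is a product of $\ell$ relations on $\{0,\ldots,\beta-1\}^d$, one per digit position.
The condition that a form imposes at position $i$ is
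\begin{itemize}
\item a linear equation, if $|e_i|<A$;
\item vacuous, if $|e_{i+1}|=A$;
\item an inequality, at the first position, if any, where $\pm A$ is reached.
\end{itemize}
So all but $m$ of the relations are defined by equations alone.
Consider a nonempty one.
On digit vectors, the two sides of each of its equations differ by at most $2A\beta$.
We may therefore read the equations modulo a prime $r$ with $2A\beta<r\leq4A\beta$.
By Lemma~\ref{lem:rank}, the relation has rank at most $\varrho=C_1\beta^{(\omega+\eta)d/2}$, where $C_1\geq1$ does not depend on $\beta$.

There are finitely many relations on digit vectors, so their rank decompositions can be built into the algorithm.
By Section~\ref{subsec:bilinear}, the total number of operations is
\[
O\big((2A+1)^{m\ell}\,\ell\varrho^\ell\big)=O\big(\ell\,W^{(\omega+\eta)d/2+\log_\beta(C_1(2A+1)^m)}\big).
\]
Choose first $\eta$ small and then $\beta$ large.
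\end{proof}

\begin{theorem}[Algorithm for trees]
\label{th:alg_tree}
Given a $(k,b)$-decomposition, inference can be solved in time $W^{\omega d/2+\varepsilon}n^{O(1)}$ for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Treat nodes with at most one child as in Theorem~\ref{th:alg_path}.
At a node with two children, fix the selection in its block and the types of the three states.
There are constantly many such cases.
Let $R$ contain $(\va,\vb,\vc)$ if the child states described by $\va$ and $\vb$ yield the state described by $\vc$.

Up to a common even shift, each finite term under the minimum in~\eqref{eq:recurrence} is an affine form in $\va$ and $\vb$.
It has bounded coefficients and constant term $O(W)$, and its parity is fixed by the case.
The signs of the differences of these forms determine which terms attain the minima.
Once those terms are known, so is the resulting type, and agreement of~\eqref{eq:state} with $\vc$ is a system of linear equations with the same bounds.
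Thus Lemma~\ref{lem:join} applies to $R$.

The facts in the two subtrees and in the block are independent.
So the contribution of the case to the new table is~\eqref{eq:bilinear}, applied to the children's tables and multiplied by the probability of the selection in the block.
\end{proof}

\begin{theorem}[Exponents for normal and HCF programs]
\label{th:main}
Let $k\geq1$, $d=4F_k-2$, and $b\geq3k+2d$.
Consider normal or HCF optimal PASPs given with a $(k,b)$-decomposition.
Under SETH, inference and MPE on paths have exponent $4F_k-2$.
Under the Clique Hypothesis, inference on trees has exponent $\omega(2F_k-1)$.
\end{theorem}

\begin{proof}
Combine Theorems~\ref{th:hard_path} and~\ref{th:alg_path} for paths, and Theorems~\ref{th:hard_tree} and~\ref{th:alg_tree} for trees.
\end{proof}

\section{Other Parameters and Program Classes}
\label{sec:other}

\subsection{Pathwidth and Treewidth}

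The \textit{primal graph} of a program joins two atoms if they occur in the same rule or weak constraint.
Pathwidth and treewidth refer to this graph.
The blocks of Lemma~\ref{lem:threshold} have about $d$ atoms, so the lower bounds might seem to depend on large blocks.
We now show that the path construction can be laid out with pathwidth $k+2$.

\begin{theorem}[Unit weights and bounded width]
\label{th:width}
Fix $t\geq3$, and consider HCF optimal PASPs whose weak constraints all have weight $1$ and the same level.
For pathwidth at most $t$, inference and MPE can be solved in time $n^{4F_t+O(1)}$.
For treewidth at most $t$, inference can be solved in time $n^{2\omega F_{t+1}+O(1)}$.
Under SETH, neither task can be solved in time $O(n^{4F_{t-2}-2-\varepsilon})$ for any $\varepsilon>0$, even for normal programs of pathwidth at most $t$.
\end{theorem}

\begin{proof}
(Upper bounds)
Compute a path or tree decomposition of width $t$~\citep{bodlaender96}.
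In a path decomposition, we may assume that adjacent bags differ, so that they share at most $t$ atoms.
A tree decomposition can be made subcubic by duplicating bags.
Assign each statement of the program to a bag containing its atoms.
This gives a $(t,t+1)$-decomposition that is a path, or a $(t+1,t+1)$-decomposition, respectively.
Since $W\leq n+1$, Theorems~\ref{th:alg_path} and~\ref{th:alg_tree} give the bounds.

(Lower bound)
Let $k=t-2$, and take the program of Lemma~\ref{lem:threshold} for a path list, with $\lambda_1$ the identity.
We treat the options of the root as labels.
Keep the probabilistic facts and the weak constraints.
Replace the rules of each block $u$ by $d+1$ \textit{gates}, for the labels $d,d-1,\ldots,0$ in this order from bottom to top.
Place a copy of the $k$ interface atoms between consecutive gates and at both ends of the whole sequence.
The atoms of the two end copies are chosen freely, by rules $a\impl\naf\bar a$ and $\bar a\impl\naf a$.

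Consider the gate for label $i$, with copies $a_1,\ldots,a_k$ below it and $a'_1,\ldots,a'_k$ above it.
It chooses $s=s_u(i)$ freely, using an auxiliary atom $\bar s$, and it is \textit{active} if $s$ is true.
It contains $U_i$ on the lower copy and $L_i$ on the upper copy, with $s$ added to the bodies.
It also contains
\[
a_h\impl a'_h,\ \naf s.\qquad a'_h\impl a_h,\ \naf s.\qquad(1\leq h\leq k)
\]
and a weak constraint with body $\naf s$, whose weight is one plus the total of the old weights.

Fix the set of active gates.
An inactive gate identifies its two copies in every model of the reduct.
So the part between consecutive active gates with labels $i$ and $i'$ is coherent iff $L_i\cup U_{i'}$ is.
The parts at the two ends are coherent because of the free choices.
By Lemma~\ref{lem:triangular}, the active labels in an answer set do not decrease.
Since the gates of a block are in decreasing order, each block has at most one active gate.
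Activating the gate for label $0$ in every block is feasible.
The new weak constraints therefore force exactly one active gate per block in every optimal answer set.
Such patterns are feasible under the same conditions as in Lemma~\ref{lem:threshold}, and have the same costs up to a common constant.
Hence the brave and cautious selections are unchanged, and $W=O(m^2B)$.

For each gate, use the bag $\{a_1,\ldots,a_k,s,\bar s\}$, followed by the bags $\{a'_1,\ldots,a'_h,a_h,\ldots,a_k,s\}$ for $h=1,\ldots,k$.
Add $x_j$ to all bags of the block of $v_j$.
At each end, use bags consisting of the end copy and one atom $\bar a$.
All bags have at most $k+3$ atoms, so the pathwidth is at most $t$.

Finally, replace each weak constraint of weight $w$ by $w$ copies of weight $1$ with distinct tuples.
This preserves the primal graph.
The reduction of Theorem~\ref{th:hard_path} now produces inputs of length $T^{1/d}(m+\log T)^{O(1)}$, in time nearly linear in this bound.
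As $d\geq2$, a running time of $O(n^{d-\varepsilon})$ again contradicts Theorem~\ref{th:abhs}.
\end{proof}

The constants $O(1)$ in these exponents do not depend on $t$, and $F_t\sim t!/(2(\ln2)^{t+1})$.
So, under SETH, the best degree for inference is $t!/(\ln2)^t$ up to factors polynomial in $t$, for both pathwidth and treewidth.
Without weak constraints we have $W=1$, and the same algorithms have constant degree.

\subsection{Tight and Disjunctive Programs}
\label{subsec:classes}

The definitions of inference and MPE also make sense for disjunctive programs with head cycles.

\begin{theorem}[Exponents for other classes]
\label{th:classes}
Let $k\geq1$.
Put $d=3^k-1$ for tight programs and $d=\sum_{j=1}^k\binom kj2^{2^j-1}$ for arbitrary disjunctive programs, and let $b\geq3k+2d$.
Given a $(k,b)$-decomposition, inference and MPE on paths have exponent $d$ under SETH, and inference on trees has exponent $\omega d/2$ under the Clique Hypothesis.
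\end{theorem}

\begin{proof}
Apart from the initial shifting, which we now omit, Section~\ref{sec:complexity} uses only that $d$ is even and that there are $d+1$ pairs of testers satisfying Lemmas~\ref{lem:composition} and~\ref{lem:triangular}.
Both new values of $d$ are even.
We give the testers, keeping the notation of Lemma~\ref{lem:composition}.
As before, they contain constraints that fix a set $T\subseteq S$ of true atoms.

(Tight)
Let $\pi=(T,X)$ with $X\subseteq T$.
There are $3^k$ such pairs.
Give $L_\pi$ the facts $X$, and $U_\pi$ the facts $T\setminus X$.
These testers create no positive cycles, so all programs in Section~\ref{sec:complexity} remain tight.
Their answer sets are thus their supported models~\citep{fages94}.
A supported model of $\Pi_1\cup\Pi_2$ restricts to supported models of $\Pi_1\cup U_\pi$ and $L_\pi\cup\Pi_2$, where $X$ is the set of true interface atoms supported by $\Pi_1$.
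Conversely, in two such models $\Pi_1$ supports $X$ and $\Pi_2$ supports $T\setminus X$, so their union is supported.
This proves composition.
The program $L_{(T,X)}\cup U_{(T',X')}$ is coherent iff $T=T'$ and $X\supseteq X'$.
Ordering by decreasing $|X|$ proves triangularity.

(Disjunctive)
Let $\pi=(T,\mathcal A)$, where $\mathcal A$ is a family of proper subsets of $T$.
There are $d+1$ such pairs.
For $X\subsetneq T$, take the rule with body $X$ and disjunctive head $T\setminus X$.
Among the subsets of $T$, only $X$ violates it.
Put this rule in $L_\pi$ if $X\in\mathcal A$, and in $U_\pi$ otherwise.

Let $M$ be an answer set of $\Pi_1\cup\Pi_2$, and let $T=M\cap S$.
Let $\mathcal B_i$ consist of the sets $Y\cap S$, where $Y\subsetneq M_i$ is a model of $\Pi_i^M$.
By minimality of $M$, the families $\mathcal B_1$ and $\mathcal B_2$ are disjoint and do not contain $T$.
So, for $\mathcal A=\mathcal B_2$, the sets $M_1$ and $M_2$ are answer sets of $\Pi_1\cup U_\pi$ and $L_\pi\cup\Pi_2$.
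Conversely, suppose that they are answer sets for some $\pi$, and let $Y\subseteq M$ be a model of $(\Pi_1\cup\Pi_2)^M$.
The set $Y\cap S$ satisfies the reduct of at least one tester, so minimality on that side gives $Y\cap S=T$.
It then satisfies both reducts, and $Y=M$.
This proves composition.
Finally, $L_{(T,\mathcal A)}\cup U_{(T',\mathcal A')}$ is coherent iff $T=T'$ and $\mathcal A\supseteq\mathcal A'$, which gives triangularity.
\end{proof}

\section{Related Work}
\label{sec:related}

Earlier work bears on our results in two ways: through bounds for logic programs of small width, and through the techniques we borrow.

\paragraph{Logic Programs of Small Width.}
Optimal answer sets of a single program can be computed and counted in polynomial time, of degree independent of the treewidth~\citep{fhmw17}.
The same holds for projected answer set counting~\citep{fh19}, the unweighted counterpart of brave inference without weak constraints.
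The closest lower bounds are due to~\cite{hecher22,hecher23}.
He encodes assignments by derivation orders to show, under the Exponential Time Hypothesis, that consistency of normal programs of treewidth $t$ needs a factor $2^{\Omega(t\log t)}$, and he extends the method to projected counting.
Our schedules build on the use of derivation orders, and our gates resemble his testing points.
Those bounds concern the factor in front of a fixed polynomial, whereas ours concern its degree.
\cite{prsw14} showed that bounded treewidth does not make programs with weight constraints tractable.
There a single program is already hard, while in our setting every world is easy to optimize.

The inference procedure of~\cite{amrr26} uses second-level algebraic model counting~\citep{ktk22}.
The width guarantee known for that framework requires one bag to separate the probabilistic facts from all atoms that they do not determine.
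Theorem~\ref{th:width} limits what any procedure can achieve from ordinary width alone.
We know of no earlier bounds on the exponents studied here.

\paragraph{Techniques.}
Tables indexed by vectors of optimal costs appear in the matching interdiction algorithm of~\cite{zenklusen10}.
Chains whose states can change in only one direction are a device of~\cite{lms18}, and splitting Subset Sum into digits is used by~\cite{jr19}.
The use of Behrend's codes to express consistency by sums comes from~\cite{alw14} and~\cite{abhs22}.
\cite{dorn06} obtained exponents of the form $\omega/2$ on branch decompositions, for joins that are matrix products by construction.
Lemma~\ref{lem:join} reaches this exponent for all joins defined by boundedly many linear conditions with bounded coefficients.
It combines the normal form for three subspaces with digit automata for linear constraints~\citep{wb00}.

\section{Conclusion}
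\label{sec:conclusion}

Weak constraints leave the complexity class of inference unchanged, but they determine the running time on programs with small interfaces.
For the HCF programs considered here, with interfaces of size $k$ and blocks of sufficiently large constant size, the exponent of the cost range for inference is $4F_k-2$ on paths under SETH, and $\omega(2F_k-1)$ on trees under the Clique Hypothesis.

Two gaps remain.
For MPE on trees, we only place the exponent between $\omega d/2$ and $2d$, because Lemma~\ref{lem:join} needs subtraction.
For pathwidth $t$, the degrees $4F_{t-2}-2$ and $4F_t+O(1)$ in Theorem~\ref{th:width} differ by a factor of order $t^2$.

\end{document}
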